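# The Number of Asymptotically Independent Copies of a Gaussian Spatial Autoregressive Sample, with Application to Transferable Source Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** To detect transferable sources without cutting the network, Zeng, Zhong and Xu (2024) train and validate on three bootstrap copies of one spatial autoregressive (SAR) sample. We ask how many independent copies any procedure can produce. A copy must keep the network, the covariates and the true coefficients. The copies may share a larger, possibly random, noise level and must be independent given that level. We assume Gaussian errors, one bounded weight matrix that identifies the spatial coefficient, and $q$ centered sub-Gaussian covariates, i.i.d. across the $n$ units, with sparsity $s\log(q\vee n)=o(\sqrt n)$. We determine the minimax total variation error up to $o(1)$ and attain it with an explicit two-stage algorithm. In contrast to ordinary regression, the number of copies is bounded however much noise is added. For a symmetric weight matrix and signal-to-noise ratio $R$, the error for $K$ copies can tend to zero if and only if $K\le 1+R/2$. Three copies then exist exactly when the covariates explain at least 80% of the variance of the spatially filtered response.

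## 1 Introduction

County election returns and similar data are observed once, on a single map. The SAR model (Ord, 1975; Lee, 2004) is a standard description of such data. To validate a fitted model, one would like an independent observation of the same map, and none is available.

Transfer learning makes this need concrete. Tian and Feng (2023) judge a source by training on part of the target sample and validating on the rest. Zeng, Zhong and Xu (2024), who brought transfer learning to SAR models, point out that such a split damages the network. They draw three bootstrap versions of the whole target, train on two and validate on the third. This raises a question that, to our knowledge, has not been studied: *can any procedure turn one SAR sample into three that behave as independent samples from the true model?*

If the error covariance is known, extra noise is the only price. Gaussian data thinning gives any number $K$ of independent copies, each with $K$ times the error variance (Leiner et al., 2021; Rasines and Young, 2023; Neufeld et al., 2024). If the covariance is completely unknown, Dharamshi et al. (2024) prove that one Gaussian vector has no nontrivial exact decomposition into independent parts, and they work with dependent folds instead. The SAR model lies between these cases.

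We make three contributions, all for Gaussian errors and under the network, design and sparsity assumptions of Section 5. First, we find the exact asymptotic error of the best copying procedure. It gives the largest possible number of copies and the least noise they need. Second, we give an algorithm that attains this error, even when $q\gg n$. Thinning with an estimated covariance fails already for two copies. Third, we show when a source detection rule can be supplied with three valid copies.

The closest general framework is Le Cam's (1964) deficiency, used for sample amplification by Axelrod et al. (2022). The comparison of regular fixed-dimensional experiments through their information, and the distance between normal laws that results, are classical (Torgersen, 1991). Our lower bound applies that principle. The main work is the matching construction from one dependent observation with a high-dimensional nuisance parameter. It borrows the idea of correcting the statistics of a simulated sample from Awan and Cai (2020); see also Barber and Janson (2022). Those methods produce samples that reproduce a fixed-dimensional estimate, rather than independent replicates.

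Section 2 states the problem and Section 3 gives the algorithm. Section 4 discusses source detection, Section 5 contains the theorems, and Section 6 concludes. All proofs are in the supplementary materials at the end.

**Notations.** Let $[K]=\{1,\dots,K\}$ and $x\vee y=\max(x,y)$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $O_P,o_P$ refer to these norms. The Frobenius norm is $\|\cdot\|_F$, total variation distance is $\mathrm{TV}$, and weak convergence is $\Rightarrow$. Put
$$\psi(\nu)=\mathrm{TV}\{N(0,1),\,N(0,\nu\vee1)\}.$$
This function is continuous and nondecreasing, and it vanishes exactly for $\nu\le1$.

## 2 Problem and Model Settings

### 2.1 Problem

We observe $X\in\mathbb R^{n\times q}$ and $Y\in\mathbb R^n$ from
$$Y=\lambda WY+X\beta+V,\qquad V\sim N(0,\sigma^2I_n),\tag{1}$$
where $W$ is known, $V$ is independent of $X$, and $\theta=(\lambda,\beta,\sigma)$ is unknown.

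A *copier* $\mathsf M$ is a randomized map from $(X,Y)$ to $(Y_1,\dots,Y_K)$. Let $P_\theta\mathsf M$ be the resulting law of $(X,Y_1,\dots,Y_K)$. Let $Q_{\lambda,\beta,\tau}$ be the law of the same variables when, given $X$, the $Y_k$ are independent draws from (1) with error variance $\tau^2$. For a noise budget $c\in[1,\infty]$, the error of $\mathsf M$ is
$$\mathrm{err}(\mathsf M,\theta;c)=\inf_\Pi\ \mathrm{TV}\Big(P_\theta\mathsf M,\ \int Q_{\lambda,\beta,\tau}\,\Pi(d\tau)\Big),\tag{2}$$
where $\Pi$ ranges over distributions on $\{\tau>0:\sigma^2\le\tau^2\le c\sigma^2\}$. The common noise level may thus be random, and $c=\infty$ allows unlimited noise.

### 2.2 Model Settings

Let $\Sigma$ be the covariance matrix of a row of $X$, and let $R=\beta^\top\Sigma\beta/\sigma^2$. For constants $0<\sigma_0<\sigma_1$ and $0<R_0\le R_1$, define
$$\Theta_n=\{\theta:\lambda\in\Lambda,\ \|\beta\|_0\le s,\ \sigma\in[\sigma_0,\sigma_1],\ R\in[R_0,R_1]\},$$
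$$\mathcal E_n(K,c)=\inf_{\mathsf M}\sup_{\theta\in\Theta_n}\mathrm{err}(\mathsf M,\theta;c).$$

With $S(\lambda)=I-\lambda W$, put
$$A(\lambda)=\frac{S(\lambda)}{|\det S(\lambda)|^{1/n}},\qquad G(\lambda)=WS(\lambda)^{-1}-\frac{\operatorname{tr}\{WS(\lambda)^{-1}\}}n\,I,$$
$$a=\frac{R\|G\|_F^2}n,\qquad b=\frac{\|G\|_F^2+\operatorname{tr}G^2}n,\qquad \kappa(\lambda)=\frac{\operatorname{tr}G^2}{\|G\|_F^2}.$$
Always $\kappa\le1$, with equality when $W$ is symmetric.

The data carry information $\mathcal I=a+b$ per unit about $\lambda$. The part $a$ comes from the neighbors' covariates, and the part $b$ from the autocorrelation of the noise. Inflating the noise dilutes $a$ but leaves $b$ unchanged. Hence $K$ copies with variance $c\sigma^2$ carry $\mathcal J=K(a/c+b)$. The problem is governed by the ratio
$$\nu(\theta)=\frac{\mathcal J}{\mathcal I}=K\,\frac{R/c+1+\kappa(\lambda)}{R+1+\kappa(\lambda)}.\tag{3}$$

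## 3 Statistical Methodology

Fix $K\ge2$, a finite $c>K$ and $\gamma\in(\sqrt{K/c},1)$. Put
$$\delta=\sqrt{1-\gamma^2},\qquad \rho_1=\gamma^{-1}\sqrt{K/c},\qquad \rho_2=\dots=\rho_K=0,\qquad \bar\rho_k=\sqrt{1-\rho_k^2}.$$
Let $O$ be a $K\times K$ orthogonal matrix whose first column has all entries $K^{-1/2}$, and let $L=\log(q\vee n)$.

**The fitting stage.** Let $\tilde\lambda$ minimize $\|A(\ell)Y\|^2$ over $\ell\in\Lambda$. For a large constant $C_1$, compute
$$\hat\beta\in\arg\min_{\beta'}\ \frac1{2n}\|A(\tilde\lambda)Y-X\beta'\|^2+C_1\sqrt{L/n}\,\|\beta'\|_1 .$$
Set $\hat\mu=X\hat\beta$, $\hat\sigma^2=\|A(\tilde\lambda)Y-\hat\mu\|^2/n$ and $e(\ell)=\{A(\ell)Y-\hat\mu\}/\hat\sigma$. Let $\hat G$ and $\hat b$ be $G$ and $b$ evaluated at $\tilde\lambda$, and put
$$\hat a=\frac{\|\hat G\hat\mu\|^2}{n\hat\sigma^2},\qquad \hat u=\frac{\hat G\hat\mu}{\|\hat G\hat\mu\|},\qquad \hat B_2=\frac{\hat G+\hat G^\top}{2(n\hat b)^{1/2}},\qquad B_3=\frac I{\sqrt{2n}}.$$
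For $x\in\mathbb R^n$ we track an instrument statistic, a Moran statistic and a scale statistic:
$$\hat T(x)=\big(\hat u^\top x,\ \ x^\top\hat B_2x,\ \ x^\top B_3x-\operatorname{tr}B_3\big).$$
Define $\hat{\mathcal I},\hat{\mathcal J}$ from $\hat a,\hat b$, and take one scoring step:
$$\hat\lambda=\tilde\lambda+\frac{\hat a^{1/2}\,\hat T_1(e(\tilde\lambda))+\hat b^{1/2}\,\hat T_2(e(\tilde\lambda))}{\sqrt n\,\hat{\mathcal I}}.\tag{4}$$

**The steering stage.** Noise simulated at $\hat\lambda$ passes the error of $\hat\lambda$ to every copy. We offset it by moving the three statistics of each simulated field to targets with reduced variance.

> **Algorithm 1 (steered thinning).**
>
> 1. Run the fitting stage.
> 2. Draw independent $\xi_k,\zeta_k\sim N(0,I_n)$ and set $\hat E_k=\rho_ke(\hat\lambda)+\bar\rho_k\xi_k$ for $k\in[K]$.
> 3. Stack $\hat v_k=(\rho_k\hat a^{1/2},\gamma^{-2}\hat b^{1/2},0)$ into $\hat v\in\mathbb R^{3K}$, and draw
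> $$(\eta_1,\dots,\eta_K)\sim N\Big(0,\ I_{3K}-\frac{\hat v\hat v^\top}{\hat{\mathcal I}\vee\gamma^{-4}\hat{\mathcal J}}\Big).$$
> 4. With $d_k=\eta_k-\hat T(\hat E_k)$, set $\hat H_k=\hat E_k+d_{k1}\hat u+d_{k2}\hat B_2\hat E_k+d_{k3}B_3\hat E_k$.
> 5. For $j\in[K]$, output
> $$Y_j=A(\hat\lambda)^{-1}\Big\{\hat\mu+\sqrt c\,\hat\sigma\sum_kO_{jk}(\gamma\hat H_k+\delta\zeta_k)\Big\}.$$

Step 3 is valid because $\|\hat v\|^2\le\gamma^{-4}\hat{\mathcal J}$. If some quantity is undefined, the output is arbitrary. This event has vanishing probability.

*Remark 1.* Since $\sqrt c\,O_{j1}\gamma\rho_1=1$, each output is $Y$ plus a perturbation. The Lasso fit cancels from its center, so no support recovery is needed.

*Remark 2.* Setting $d_k=0$ gives Gaussian thinning with an estimated covariance. Under the assumptions of Section 5, its error is at least $\psi(1+b/\mathcal I)-o(1)$ for every $K\ge2$ (Section S.4). The steering stage therefore cannot be omitted.

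## 4 An Application to Transferable Source Detection

Source datasets that are independent of the target can be appended to both laws in (2) without changing their distance. So when (2) tends to zero, every detection rule run on the copies behaves, up to $o(1)$, as it would on true replicates at the inflated noise level.

For a symmetric network, Corollary 1 below shows that three copies exist if and only if $R\ge4$. Equivalently, the population coefficient of determination $R/(1+R)$ for $S(\lambda)Y$ is at least $0.8$.

The simulations of Zeng et al. (2024) use $\beta=(1,1,1,0,\dots,0)^\top$ and, in the Gaussian case, $\sigma=1$. Table 1 evaluates our limits at their three covariate designs.

| $\Sigma_{jj'}$ | $R$ | Most copies | Least $c$, $K=2$ | Least $c$, $K=3$ |
|---|---|---|---|---|
| $1\{j=j'\}$ | 3 | 2 | 6 | impossible |
| $0.5^{\lvert j-j'\rvert}$ | 5.5 | 3 | 3.14 | 11 |
| $0.9^{\lvert j-j'\rvert}$ | 8.22 | 5 | 2.64 | 5.84 |

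*Table 1. Limiting values for a symmetric network, computed from Corollary 1.*

In the first design, the best error for three copies with unlimited noise is $\psi(6/5)\approx0.044$. At the original noise level, which a residual bootstrap aims to preserve, the error is at least $\psi(3)\approx0.26$ in every design. These statements concern the joint law of the copies. They neither use nor refute the detection consistency theorem of Zeng et al.

## 5 Theoretical results

Throughout, $K\ge2$ and $c$ are fixed and $n\to\infty$.

**Assumption 1 (Network structure).** $\Lambda$ is a compact interval with $0$ in its interior. The matrix $W$ is nonrandom with zero diagonal. The absolute row and column sums of $W$ and $S(\lambda)^{-1}$ are bounded uniformly in $n$ and $\lambda\in\Lambda$. For some $c_0>0$ and all $\lambda,\lambda'\in\Lambda$,
$$\|A(\lambda')A(\lambda)^{-1}\|_F^2\ge n\{1+c_0(\lambda'-\lambda)^2\}.\tag{5}$$

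**Assumption 2 (Design and sparsity).** The rows of $X$ are i.i.d., centered and uniformly sub-Gaussian. The eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$. Moreover $s\ge1$ and $s\log(q\vee n)=o(\sqrt n)$.

*Remark 3.* Condition (5) identifies $\lambda$. It follows from the rest of Assumption 1 if $W$ has real eigenvalues $w_i$ and $\operatorname{tr}W^2\gtrsim n$. This covers row-normalized contiguity matrices with bounded degrees and no isolated units. Indeed, the eigenvalues of $A(\lambda')A(\lambda)^{-1}$ are $e^{x_i}$, where the $x_i$ are bounded, sum to zero and satisfy $|x_i-x_j|\gtrsim|\lambda'-\lambda||w_i-w_j|$. Schur's inequality and $\sum w_i=0$ give
$$\|A(\lambda')A(\lambda)^{-1}\|_F^2-n\ge\sum_i(e^{2x_i}-1-2x_i)\gtrsim\sum_ix_i^2\gtrsim(\lambda'-\lambda)^2\operatorname{tr}W^2.$$

### 5.1 The minimax error and the number of copies

Let $\kappa_n=\max_\Lambda\kappa(\lambda)$. The maximum of (3) over $\Theta_n$ is
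$$\nu_n=K\,\frac{R_0/c+1+\kappa_n}{R_0+1+\kappa_n}.$$

**Theorem 1 (Minimax error).** *Under Assumptions 1 and 2, for every $c\in(K,\infty]$,*
$$\mathcal E_n(K,c)=\psi(\nu_n)+o(1).$$
*The bound $\mathcal E_n(K,c)\ge\psi(\nu_n)-o(1)$ also holds for $1\le c\le K$.*

For $c\le K$ we have $\liminf\nu_n>1$. Solving $\lim\nu_n\le1$ therefore gives the following.

**Corollary 1 (Number of copies).** *Suppose also that $\kappa_n\to\kappa$. Then $\mathcal E_n(K,\infty)\to0$ if and only if*
$$K\le1+\frac{R_0}{1+\kappa}.\tag{6}$$
*For finite $c\ge1$, $\mathcal E_n(K,c)\to0$ if and only if (6) is strict and*
$$c\ge\frac{KR_0}{R_0-(K-1)(1+\kappa)}.$$
*For symmetric $W$, condition (6) reads $K\le1+R_0/2$, whatever the network and $\Lambda$.*

*Remark 4.* For fixed $q$, the best two-stage least squares estimator of $\lambda$ has asymptotic variance $1/a$, and the maximum likelihood estimator has $1/(a+b)$ (Lee, 2003, 2004). With unlimited noise, $\nu\le1$ says that the relative efficiency of the former is at least $1-1/K$.

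### 5.2 The error of the algorithm

**Theorem 2.** *Under Assumptions 1 and 2, let $\mathsf M$ be Algorithm 1 with $C_1$ large enough. Let $\Pi_n$ be the law of $\sqrt c\,\sigma|1+z/\sqrt{2n}|$, where $z\sim N(0,1)$. Uniformly over $\theta\in\Theta_n$,*
$$\mathrm{TV}\Big(P_\theta\mathsf M,\int Q_{\lambda,\beta,\tau}\,\Pi_n(d\tau)\Big)\le\psi\{\nu(\theta)+1-\gamma^4\}+o(1).$$

In particular, the error vanishes whenever $\nu(\theta)\le\gamma^4$. The algorithm does not use $s$ or $\Sigma$.

### 5.3 Copies with non-Gaussian errors

On homogeneous networks, a different error law for the copies does not lift the bound.

**Proposition 1.** *Under Assumptions 1 and 2, suppose that $\max_\Lambda\sum_iG_{ii}^2=o(n)$, as holds for vertex-transitive networks. The lower bound of Theorem 1 remains valid if the copies may have i.i.d. errors $\tau\varepsilon$, where $\varepsilon$ has mean $0$, variance $1$ and $\mathbb E|\varepsilon|^5\le C$ for a fixed $C$, and $\Pi$ also mixes over the law of $\varepsilon$.*

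## 6 Conclusion

Every copy of a SAR sample reveals $\lambda$ through its own autocorrelation, however noisy it is. The covariates must supply the information for all copies beyond the first, and under our assumptions this is the only obstruction.

The bound concerns copies of the whole map. For symmetric $W$ one can still split the coordinates of $Y$ in an eigenbasis, but the pieces are no longer samples on the network. Our results are asymptotic, and we have not assessed the algorithm in small samples. Several weight matrices, spatially correlated covariates and non-Gaussian data remain open.

## Supplementary Materials

### S.1 Preliminaries

Uniform statements are proved along an arbitrary sequence $\theta\in\Theta_n$, passing to a subsequence on which $a$ and $b$ converge.

Assumption 1 bounds $\|W\|$ and $\|S^{-1}\|$ on a fixed neighborhood of $\Lambda$. Hence $|\det S|^{1/n}$ is bounded away from $0$ and $\infty$ there, and $A$, $A^{-1}$ and $G$ have bounded derivatives of each order. We divide $\beta,\sigma,\tau$ by $|\det S(\lambda)|^{1/n}$ and keep the same symbols. This preserves sparsity, $R$ and $\tau/\sigma$. With $A=A(\lambda)$, the model becomes
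$$AY=\mu+\sigma\epsilon,\qquad\mu=X\beta,\qquad\epsilon\sim N(0,I_n),\qquad|\det A|=1.$$

Since $\dot A=-GA$,
$$A(\lambda+t)A^{-1}=I-tG+\tfrac12t^2(G^2-\dot G)+O(|t|^3),\qquad\operatorname{tr}G=\operatorname{tr}\dot G=0.\tag{S1}$$
The squared Frobenius norm of this matrix is $n\{1+bt^2+O(|t|^3)\}$. So (5) gives $b\ge c_0$, and then $a\ge R_0c_0/2$.

Put
$$u=\frac{G\mu}{\|G\mu\|},\qquad B_2=\frac{G+G^\top}{2\sqrt{nb}},\qquad B_0=\frac{G-G^\top}{2\sqrt n},$$
and define $T$ as $\hat T$ with $u,B_2$ in place of $\hat u,\hat B_2$. For $l,l'\in\{2,3\}$ we have $2\operatorname{tr}(B_lB_{l'})=1\{l=l'\}$ and $\operatorname{tr}(B_lB_0)=0$. All three matrices have norm $O(n^{-1/2})$.

We use two elementary facts. First, a quadratic form $w^\top Mw$ in independent centered variables with bounded fourth moments has variance $O(\|M\|_F^2)$. In particular,
$$\frac{G\mu}{\sigma\sqrt n}=\sqrt a\,u+o_P(1),\qquad\text{while}\qquad\frac G{\sqrt n}=\sqrt b\,B_2+B_0.\tag{S2}$$
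Second, finitely many linear and centered quadratic forms in a standard normal vector are jointly asymptotically normal if their covariances converge and their matrices tend to zero in norm. This follows by diagonalizing a linear combination. Thus $T(E)\Rightarrow N(0,I_3)$ for any $E\sim N(0,I_n)$ independent of $X$.

For such $E$ and any $x=O_P(1)$,
$$T(E+x)=T(E)+\dot T_E(x)+o_P(1),\qquad\dot T_E(x)=(u^\top x,\ 2E^\top B_2x,\ 2E^\top B_3x).\tag{S3}$$
Suppose $E=\rho g+\sqrt{1-\rho^2}\,g'$, with $g,g'$ standard normal and independent of each other and of $X$. The first fact gives, up to $o_P(1)$,
$$\dot T_E(u)=(1,0,0),\quad\dot T_E(B_2g)=(0,\rho,0),\quad\dot T_E(B_3g)=(0,0,\rho),\quad\dot T_E(B_0g)=0.\tag{S4}$$

### S.2 The fitting stage

Let $\Delta=\hat\mu-\mu$, $h=\sqrt n(\hat\lambda-\lambda)$ and $z=\sqrt{2n}(\hat\sigma/\sigma-1)$.

**Lemma 1.**

(i) *$\|\Delta\|^2=o_P(\sqrt n)$ and $\hat B_2-B_2=O_P(1/n)$. The differences $\hat u-u$, $\hat a-a$ and $\hat b-b$ are $o_P(1)$.*

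(ii) *Let $E\sim N(0,I_n)$ be independent of $X$, though not necessarily of $Y$. For a vector $x=O_P(1)$ and a scalar $t=O_P(1)$,*
$$\hat T(E+x+t\Delta)=T(E)+\dot T_E(x)+o_P(1).$$

(iii) *$h=\{\sqrt a\,T_1(\epsilon)+\sqrt b\,T_2(\epsilon)\}/\mathcal I+o_P(1)$ and $z=T_3(\epsilon)+o_P(1)$.*

*Proof.* **The pilot.** The vector $w=AY$ has i.i.d. centered entries with variance at least $\sigma^2$ and bounded fourth moments. The function $f(\ell)=\|A(\ell)A^{-1}w\|^2$ is a combination of three quadratic forms in $w$. Each has variance $O(n)$, and the coefficients are uniformly Lipschitz in $\ell$. By (5), uniformly on $\Lambda$,
$$f(\ell)-f(\lambda)\ge c_0\sigma^2n(\ell-\lambda)^2-|\ell-\lambda|\,O_P(\sqrt n).$$
Hence $\tilde\lambda-\lambda=O_P(n^{-1/2})$.

**The Lasso.** By Bernstein's inequality, the entries of $X^\top X/n-\Sigma$ are uniformly $O_P(\sqrt{L/n})$. Since $s\sqrt{L/n}\to0$, the restricted eigenvalue condition holds with probability tending to one. Also $A(\tilde\lambda)Y=\mu+\sigma\epsilon+O_P(1)$. For large $C_1$, the penalty level therefore exceeds $2\|X^\top\{A(\tilde\lambda)Y-\mu\}\|_\infty/n$ with probability tending to one. On these two events, the deterministic Lasso bounds (Bickel et al., 2009) give
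$$\|\hat\beta-\beta\|_1\lesssim s\sqrt{L/n},\qquad\|\Delta\|^2\lesssim sL.$$

For a nonrandom $M$ of bounded norm, Gaussian tails give $\|X^\top ME\|_\infty=O_P(\sqrt{nL})$. The same bound holds for $\|X^\top G\mu\|_\infty$. To see this, note that its $j$th coordinate $\sum_{i,i'}G_{ii'}X_{ij}\mu_{i'}$ is centered because $\operatorname{tr}G=0$. Bernstein's inequality handles the diagonal terms. The off-diagonal part is four times the average, over subsets $\mathcal S\subseteq[n]$, of the sums over $i\in\mathcal S$, $i'\notin\mathcal S$. Each such sum is a quadratic form in independent centered sub-Gaussian variables. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds its $p$th moment norm by $C(\sqrt{pn}+p)$. Apply Minkowski's inequality and take $p=L$.

Hölder's inequality now gives
$$\|\Delta\|^2+|\Delta^\top ME|+|\Delta^\top G\mu|=O_P(sL)=o_P(\sqrt n).\tag{S5}$$

**The statistics.** We have $\hat G=G+(\tilde\lambda-\lambda)\dot G+O_P(1/n)$. This and (S5) prove (i), except for the claim on $\hat a$, which follows once $\hat\sigma$ is shown to be consistent below.

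Both $E^\top\dot G\mu$ and $E^\top\dot GE$ are $O_P(\sqrt n)$, the latter because $\operatorname{tr}\dot G=0$. With (S5), it follows that
$$E^\top(\hat G\hat\mu-G\mu),\qquad E^\top(\hat G-G)E,\qquad\Delta^\top\hat G\hat\mu$$
are all $o_P(\sqrt n)$. Hence $\hat T(E)=T(E)+o_P(1)$ and $\hat u^\top\Delta=o_P(1)$.

For $y=x+t\Delta$ we have $\|y\|^2=o_P(\sqrt n)$. So the terms of $\hat T(E+y)$ that are quadratic in $y$ are $o_P(1)$. So are $E^\top(\hat B_2-B_2)y$ and, by (S5), $E^\top B_l\Delta$. This proves (ii).

**The scoring step.** Let $\ell=\lambda+h'/\sqrt n$ with $h'=O_P(1)$. By (S1) and (S2),
$$\{A(\ell)Y-\hat\mu\}/\sigma=\epsilon-h'(\sqrt a\,u+\sqrt b\,B_2\epsilon+B_0\epsilon)-\Delta/\sigma+o_P(1).$$
At $\ell=\tilde\lambda$, the third coordinate of (ii) and (S4) give $\sqrt{n/2}\,(\hat\sigma^2/\sigma^2-1)=T_3(\epsilon)+o_P(1)$. This proves the claim on $z$. Multiplying the last display by $\sigma/\hat\sigma$ gives
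$$e(\ell)=\epsilon-h'(\sqrt a\,u+\sqrt b\,B_2\epsilon+B_0\epsilon)-zB_3\epsilon-\Delta/\hat\sigma+o_P(1).\tag{S6}$$
Thus $\hat T(e(\ell))=T(\epsilon)-(h'\sqrt a,h'\sqrt b,z)+o_P(1)$. Substituting this into (4) proves the claim on $h$. ∎

### S.3 Three statistics suffice

The next lemma shows that, for the perturbations made by the algorithm, it is enough to get the law of $T$ right.

Let $g_{ki}\in\mathbb R^n$ ($k\in[K]$, $i\in[3]$) and a vector $\eta^0$ of fixed dimension be standard normal, independent of each other and of $X$. Let $\mathcal T$ collect $\eta^0$ and the variables
$$u^\top g_{ki},\qquad g_{ki}^\top B_lg_{ki'}-1\{i=i'\}\operatorname{tr}B_l\quad(l=2,3).$$
Call a random scalar *linear* if it equals a fixed linear function of $\mathcal T$ up to $o_P(1)$. Consider
$$F_k=Z_k+\alpha_ku+\sum_{l=2}^3\sum_i\alpha_{kli}B_lg_{ki}+o_P(1),\qquad Z_k=\sum_ix_{ki}g_{ki},\tag{S7}$$
where the $x_k\in\mathbb R^3$ are fixed unit vectors and all the $\alpha$'s are linear. By (S3) and (S4), $T(F_k)=t_k+o_P(1)$, where
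$$t_k=T(Z_k)+\Big(\alpha_k,\ \sum_i\alpha_{k2i}x_{ki},\ \sum_i\alpha_{k3i}x_{ki}\Big)$$
has linear coordinates. So for any linear $z$, the vector $(T(F_1),\dots,T(F_K),z)$ has a centered normal limit law $\mathcal L$.

**Lemma 2.** *Let $F=(F_1,\dots,F_K)$ satisfy (S7), let $z$ be linear, and fix $\omega\in(0,1)$. Let $\zeta^0\in\mathbb R^{nK}$ and $(F^\circ,z^\circ)\in\mathbb R^{nK+1}$ be standard normal and independent of everything else. Jointly with $X$, the laws of*
$$\Big(1+\frac z{\sqrt{2n}}\Big)\big(\sqrt{1-\omega^2}\,F+\omega\zeta^0\big)\qquad\text{and}\qquad\Big(1+\frac{z^\circ}{\sqrt{2n}}\Big)F^\circ$$
*are within $\mathrm{TV}\{\mathcal L,N(0,I_{3K+1})\}+o(1)$ in total variation.*

*Proof.* **Step 1: reduction to a coupling.** The two laws arise by applying the same Gaussian kernel to $(F,z)$ and to $(F^\circ,z^\circ)$. Consider the set $\{\|F\|\le2\sqrt{nK},\ |z|\le\sqrt{n/2}\}$, whose probability tends to one. On it, Pinsker's inequality shows that the kernel is Lipschitz from Euclidean distance to total variation, with a constant depending only on $K$ and $\omega$.

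We may therefore drop all $o_P(1)$ terms from $F$ and $z$. After conditioning on $X$, it suffices to treat an arbitrary nonrandom sequence of unit vectors $u$. We need a coupling under which $(F,z)$ and $(F^\circ,z^\circ)$ are close outside an event of probability $\mathrm{TV}\{\mathcal L,N(0,I)\}+o(1)$.

**Step 2: finitely many eigenvalues.** Cut the ordered eigenvalues of $B_2$ into $m$ consecutive groups of sizes $n_j\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$. Let $P_j$ be the corresponding orthogonal projections. Replacing each eigenvalue by its group mean keeps the trace zero. The squared Frobenius norm of the change is at most $\lceil n/m\rceil(2\|B_2\|)^2=O(1/m)$. Rescale to restore $2\|B_2\|_F^2=1$.

By the Cauchy–Schwarz inequality, this changes $(F,z)$ by $O(m^{-1/2})$ in mean, uniformly in $n$. It leaves $\mathcal L$ unchanged, because the limit law of $\mathcal T$ is unchanged. Since we can let $m\to\infty$ at the end, we may assume that $m$ is fixed and that $B_l=\sum_jb_{lj}P_j$ for $l=2,3$.

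**Step 3: block statistics.** Write $u=\sum_j\pi_{1j}u_j$, with $u_j$ a unit vector in the range of $P_j$. Put $\pi_{lj}=\sqrt{2n_j}\,b_{lj}$ for $l=2,3$, and define
$$\Gamma(x)=\Big((u_j^\top x)_{j\le m},\ \Big(\frac{\|P_jx\|^2-n_j}{\sqrt{2n_j}}\Big)_{j\le m}\Big)\in\mathbb R^{2m}.$$
Then $T=\Omega^\top\Gamma$, where $\Omega$ has the orthonormal columns $(\pi_1,0)$, $(0,\pi_2)$ and $(0,\pi_3)$. Pass to a subsequence on which $\Omega$ converges. Since $Z_k^\top P_jg_{ki}=n_jx_{ki}+O_P(\sqrt n)$, expanding (S7) gives
$$\Gamma(F_k)=(I-\Omega\Omega^\top)\Gamma(Z_k)+\Omega t_k+o_P(1).\tag{S8}$$

The variables $u_j^\top g_{ki}$ and $(g_{ki}^\top P_jg_{ki'}-1\{i=i'\}n_j)/\sqrt{2n_j}$, for $i\le i'$, converge jointly to independent centered normals whose variances do not depend on $j$. Apart from $\eta^0$, the entries of $\mathcal T$ are their weighted sums over $j$. The weights are $\pi_1$ for the first kind and $\pi_2,\pi_3$ for the second.

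The first term of (S8) involves only weights orthogonal to these. In the limit, these first terms are therefore independent of $(t_1,\dots,t_K,z)$. They are also independent across $k$ and standard normal on the range of $I-\Omega\Omega^\top$.

Consequently, $((\Gamma(F_k))_k,z)$ has a limit law at distance $\mathrm{TV}\{\mathcal L,N(0,I)\}$ from $N(0,I_{2mK+1})$. The latter is the limit law of $((\Gamma(F_k^\circ))_k,z^\circ)$. Combine Skorokhod's representation with a maximal coupling of the two limits. The two vectors then differ by $o_P(1)$ outside an event of probability $\mathrm{TV}\{\mathcal L,N(0,I)\}$.

**Step 4: directions.** Fix $k$. Apply to $g_{k1},g_{k2},g_{k3}$ an orthogonal map that commutes with every $P_j$ and fixes every $u_j$. This preserves their law and the value of $\mathcal T$. It rotates $F_k$ and leaves the other fields unchanged.

Hence, given $((\Gamma(F_k))_k,z)$, the directions of the vectors $(P_j-u_ju_j^\top)F_k$ are independent and uniform. The same holds for $F^\circ$, and we use the same directions for both. The lengths of these vectors are
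$$\big(n_j+\sqrt{2n_j}\,\Gamma_{m+j}-\Gamma_j^2\big)^{1/2}=\sqrt{n_j}+\Gamma_{m+j}/\sqrt2+o_P(1).$$
Therefore $\|F_k-F_k^\circ\|\le\|\Gamma(F_k)-\Gamma(F_k^\circ)\|+o_P(1)$, and Step 3 gives the required coupling. ∎

### S.4 Proof of Theorem 2

**The simulated noise.** By (S1) and (S2),
$$U:=AA(\hat\lambda)^{-1}=I+h(\sqrt b\,B_2+B_0)+O_P(1/n).$$
The matrix $\exp(hB_0)$ is orthogonal and is determined by the data. So the vectors $g_k=\exp(hB_0)\xi_k$ are i.i.d. standard normal and independent of the data. They satisfy
$$\xi_k=g_k-hB_0g_k+o_P(1),\qquad U\xi_k=g_k+h\sqrt b\,B_2g_k+o_P(1).$$

Put $E_k=\rho_k\epsilon+\bar\rho_kg_k$. Equation (S6), Lemma 1(ii) and (S4) give
$$d_k=\eta_k-T(E_k)+(\rho_kh\sqrt a,\ \rho_k^2h\sqrt b,\ \rho_k^2z)+o_P(1).\tag{S9}$$
Generate $\eta$ as the square root of its covariance matrix times an independent standard normal $\eta^0$. By Lemma 1(i), that matrix converges in probability to $I-vv^\top/(\mathcal I\vee\gamma^{-4}\mathcal J)$, where $v_k=(\rho_k\sqrt a,\gamma^{-2}\sqrt b,0)$.

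**The true errors of the output.** We have $\sqrt c\,O_{j1}\gamma\rho_1=1$ and $U\{\hat\mu+\hat\sigma e(\hat\lambda)\}=\mu+\sigma\epsilon$. These give the exact identity
$$AY_j=\mu+\sqrt c\,\hat\sigma\sum_kO_{jk}(\gamma H_k+\delta U\zeta_k),\tag{S10}$$
where $H_k=\rho_k(\sigma/\hat\sigma)\epsilon+U\{\hat H_k-\rho_ke(\hat\lambda)\}$. Since $\hat E_k-E_k=o_P(\sqrt n)$, Lemma 1(i) yields
$$H_k=E_k-\rho_kzB_3\epsilon+\bar\rho_kh\sqrt b\,B_2g_k+d_{k1}u+d_{k2}B_2E_k+d_{k3}B_3E_k+o_P(1).$$
By (S3), (S4) and (S9),
$$T(H_k)=\eta_k+h(\rho_k\sqrt a,\sqrt b,0)+o_P(1).\tag{S11}$$

**Separating white noise.** Fix $\omega\in(0,\delta)$ and let $\delta_\omega=\sqrt{\delta^2-\omega^2}$. With probability tending to one, $\delta^2UU^\top-\omega^2I$ is positive definite. On that event we may replace $\delta U\zeta_k$, without changing the joint law, by
$$(\delta^2UU^\top-\omega^2I)^{1/2}g_k'+\omega\zeta_k^0,$$
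with fresh standard normal vectors $g_k'$ and $\zeta_k^0$.

Now $UU^\top=I+2h\sqrt b\,B_2+O_P(1/n)$. Hence $\gamma H_k+\delta U\zeta_k$ becomes $\sqrt{1-\omega^2}\,F_k+\omega\zeta_k^0$, where
$$F_k=\frac{\gamma H_k+\delta_\omega g_k'+(\delta^2/\delta_\omega)h\sqrt b\,B_2g_k'}{\sqrt{1-\omega^2}}+o_P(1).$$
This has the form (S7). Use $(\epsilon,g_1,g_1')$ for $k=1$, and $g_k,g_k'$ with one unused vector for $k\ge2$. The scalars $h$, $z$ and $d_{kl}$ are linear by Lemma 1(iii) and (S9). The resulting limit law $\mathcal L_\omega$ is centered normal, with covariance continuous in $\omega\in[0,\delta)$.

**The law $\mathcal L_0$.** Let $D=\operatorname{diag}(\gamma,\gamma^2,\gamma^2)$ and $\chi_k=T(\gamma E_k+\delta g_k')-DT(E_k)$. The coordinates of $\chi_k$ are
$$\delta u^\top g_k',\qquad2\gamma\delta E_k^\top B_lg_k'+\delta^2T_l(g_k')\quad(l=2,3).$$
Thus $\chi_k$ has covariance $I-D^2$. It is uncorrelated with $\eta^0$, with $T(\epsilon)$ and with the other $\chi_{k'}$.

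At $\omega=0$, equations (S3), (S4) and (S11) give
$$T(F_k)=DT(H_k)+(0,\delta^2h\sqrt b,0)+\chi_k+o_P(1)=D(\eta_k+hv_k)+\chi_k+o_P(1).$$
In the limit, $h\sim N(0,1/\mathcal I)$, $z\sim N(0,1)$, $\eta$ and $\chi$ are independent. Let $\bar v=(Dv_k)_k$, so that $\|\bar v\|^2=\mathcal J$. Under $\mathcal L_0$, the statistics $(T(F_k))_k$ are independent of $z$ and have covariance
$$I_{3K}+\Big(\frac1{\mathcal I}-\frac1{\mathcal I\vee\gamma^{-4}\mathcal J}\Big)\bar v\bar v^\top.$$
One eigenvalue of this matrix is $1\vee(\nu+1-\gamma^4)$, and the others are $1$. Therefore
$$\mathrm{TV}\{\mathcal L_\omega,N(0,I)\}\to\psi(\nu+1-\gamma^4)\qquad\text{as }\omega\downarrow0.$$

Recall that $\hat\sigma=\sigma(1+z/\sqrt{2n})$ and that mixing by $O$ preserves the standard normal law. Apply Lemma 2 to (S10), then let $\omega\downarrow0$. ∎

*Proof of Remark 2.* If $d_k=0$, the contrast $x=\sum_jO_{j2}AY_j$ equals $\sqrt c\,\hat\sigma U\xi$, with $\xi$ standard normal and independent of the data. Then
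$$nT_2(x)/\|x\|^2=T_2(\xi)+h\sqrt b+o_P(1)\Rightarrow N(0,1+b/\mathcal I).$$
Under $Q_{\lambda,\beta,\tau}$, the law of this statistic does not depend on $\tau$ and tends to $N(0,1)$. Total variation is lower semicontinuous under weak convergence, which gives the bound. ∎

### S.5 Proof of Theorem 1

**Upper bound.** Run Algorithm 1 with a finite $c'\in(K,c)$. Then $\Pi_n$ gives mass tending to one to the range allowed in (2). Apply Theorem 2, and let $\gamma\uparrow1$ and $c'\uparrow c$. The ratio (3) is uniformly continuous in $1/c$, so $\mathcal E_n(K,c)\le\psi(\nu_n)+o(1)$.

**Lower bound.** The function $\kappa(\cdot)$ is uniformly Lipschitz. So we can choose $\lambda_n$ at distance at least $n^{-1/4}$ from the ends of $\Lambda$ with $\kappa(\lambda_n)=\kappa_n+o(1)$. Take the original error scale to be $(\sigma_0+\sigma_1)/2$, and take a one-sparse $\beta$ with $R=R_0$. Evaluate $A,G,a,b,T$ at this point, so that $\mathcal J/\mathcal I=\nu_n+o(1)$.

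Hold the rescaled $(\beta,\sigma)$ fixed, and let $P_h$ be the law of the data at $\lambda_n+h/\sqrt n$. Here $h$ is a fixed real number, and the parameter lies in $\Theta_n$ for large $n$. Given any sequence of copiers, pass to a subsequence on which $a$ and $b$ converge and the worst-case error converges to some $e^*$. Below, $\mathcal I$ and $\mathcal J$ denote their limits.

Put $w=\mu/\sigma+\epsilon$. Because $|\det A(\cdot)|=1$, expansion (S1) gives, under $P_0$,
$$\begin{aligned}\log\frac{dP_h}{dP_0}&=\frac h{\sqrt n}\epsilon^\top Gw-\frac{h^2}{2n}\big\{\|Gw\|^2+\epsilon^\top(G^2-\dot G)w\big\}+o_P(1)\\&=h\{\sqrt a\,T_1(\epsilon)+\sqrt b\,T_2(\epsilon)\}-\tfrac12h^2\mathcal I+o_P(1).\end{aligned}$$
The family is thus locally asymptotically normal with information $\mathcal I$. Let $Z\sim N(0,1)$. By the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5), every sequence of randomized estimators $\hat h$ and every $t>0$ satisfy
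$$\sup_{\mathcal H\text{ finite}}\ \liminf_n\ \max_{h\in\mathcal H}P_h(|\hat h-h|>t)\ge\mathbb P(|Z|>t\sqrt{\mathcal I}).\tag{S12}$$

We build such an estimator from the copies. It may use $\mu$ and $\sigma$, which do not depend on $h$. Let $r_k=AY_k-\mu$ and $\hat\tau^2=\sum_k\|r_k\|^2/(Kn)$, and set
$$\hat h=\frac1{\mathcal J}\sum_k\Big\{\frac{\sqrt a}c\,\frac{T_1(r_k)}\sigma+\sqrt b\,\frac{T_2(r_k)}{\hat\tau^2}\Big\}.$$
The first term is absent when $c=\infty$.

Suppose the $Y_k$ are true replicates at $h$, with standardized errors $\epsilon_k$ and any admissible sequence of noise levels $\tau$. Then
$$r_k/\tau=\epsilon_k+h\{(\sigma/\tau)\sqrt a\,u+\sqrt b\,B_2\epsilon_k+B_0\epsilon_k\}+o_P(1),$$
and $\hat\tau/\tau\to1$ in probability. By (S3) and (S4),
$$\hat h-h=\frac1{\mathcal J}\sum_k\Big\{\frac{\tau\sqrt a}{c\sigma}T_1(\epsilon_k)+\sqrt b\,T_2(\epsilon_k)\Big\}+o_P(1).$$
Since $\tau^2\le c\sigma^2$, every subsequential limit is centered normal with variance at most $1/\mathcal J$. So the probability of $\{|\hat h-h|>t\}$ is at most $\mathbb P(|Z|>t\sqrt{\mathcal J})+o(1)$. This holds uniformly in $\tau$, and hence under every mixture in (2).

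For the output of the copier, that probability is larger by at most $e^*+o(1)$. By (S12),
$$e^*\ge\sup_{t>0}\big\{\mathbb P(|Z|>t\sqrt{\mathcal I})-\mathbb P(|Z|>t\sqrt{\mathcal J})\big\}=\psi(\mathcal J/\mathcal I).\qquad∎$$

### S.6 Proof of Proposition 1

The lower bound used the law of $\epsilon_k$ in two ways. It used variance bounds, which need only fourth moments. It also used the convergence $(T_1,T_2)(\epsilon_k)\Rightarrow N(0,I_2)$ given $X$.

The diagonal of $B_2$ now has Frobenius norm $o(1)$. So the covariance matrix of $(T_1,T_2)(\epsilon_k)$ tends to $I_2$, uniformly over the allowed error laws.

By Theorem 1 of Kelejian and Prucha (2001), a standardized form $\epsilon^\top M\epsilon+y^\top\epsilon$ in independent centered variables with bounded fifth moments is asymptotically normal under three conditions: $M$ is symmetric with bounded absolute column sums, $n^{-1}\sum_i|y_i|^3$ is bounded, and the variance is at least a constant times $n$. Here $G+G^\top$ has bounded column sums by Assumption 1, and $n^{-1}\sum_i|(G\mu)_i|^3=O_P(1)$ by Assumption 2. The variance condition follows from the covariance limit above. The Cramér–Wold device gives the required convergence along any sequence of allowed laws. The rest of the proof is unchanged. ∎
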